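# A short proof of completeness for affine reformulations of mixed integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed-integer linear program (MILP) can be rewritten by changing its variables, or by rescaling its constraints and adding implied ones. Bouaneni et al. (2026) proved that these operations account for every affine map on MILP data that always returns an equivalent instance. We give a short, elementary proof of this completeness theorem. Instances with zero constraint matrix already determine how the constraints are combined, as well as the linear part of the change of variables. What remains splits, column by column, into problems in one variable. A rescaling argument solves these in the same way for continuous and integer variables. The proof is self-contained, and it needs the hypothesis only on instances whose constraints involve at most one variable.

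## 1 Introduction

Learning methods for MILPs often enlarge their training data by rewriting instances. It is therefore useful to know which rewriting rules are safe on every input. Bouaneni et al. (2026) answer this question for rules that depend affinely on the data $(A,b,c)$. Each safe rule is a *substitution*, which changes the variables, followed by a *re-description*, which rewrites the constraints without changing the feasible set.

The difficulty is that the map identifying the old and new feasible sets may depend arbitrarily on the instance, while the conclusion provides one map for all instances. The original proof recovers this map from half-space and hyperplane instances in all directions. It has to control the rounding caused by integrality, and it identifies the re-description only near the end. We identify the re-description first, after which subsets of a line are enough.

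This paper makes three contributions:

- We prove the completeness theorem at full strength (Theorem 4.3) from three short lemmas, using only linear algebra and elementary inequalities.
- We weaken its hypothesis: an affine rule that is safe whenever $A$ has at most one nonzero column is safe on every instance.
- We derive the accompanying characterizations of substitutions and re-descriptions (Theorems 4.1 and 4.2) in a few lines each.

## 2 Related work

**Augmentations of optimization problems.** Lin et al. (2024) generate training instances for branching by translating variables. Lu et al. (2025) justify block-triangular changes of variables whose integer block is a signed permutation. Qian and Morris (2025) obtain augmentations of linear and quadratic programs by transforming their optimality conditions. Robbins et al. (2026) and Nguyen et al. (2026) address the different problem of certifying a given reformulation.

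**The completeness theorem.** The framework and the three characterizations below are due to Bouaneni et al. (2026), whose proof is the only earlier one we know. We keep several of their ideas:

- testing $A=0$ and $c=0$ to remove cross terms;
- using unbounded feasible directions to restrict the new rows;
- testing inequalities that encode an equation;
- comparing diameters to fix a scale.

The new ingredients are the early use of infeasible instances with $A=0$, the reduction to one variable, the subgroup argument of Lemma A.1, and the rescaling argument of Lemma A.3.

**Nonnegative matrices and locally proportional operators.** Lemma A.2 is an affine, rectangular version of the classical fact that a nonnegative matrix with nonnegative inverse is a scaled permutation matrix (see DeMarr, 1972). Lemma A.3 uses the standard argument that an operator pointwise proportional to an injective operator is a fixed multiple of it. Bouaneni et al. also use that argument, and Brešar and Šemrl (1999) develop the general theory. We prove everything we need from both facts.

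## 3 Preliminaries

### 3.1 Background and notation

Let $n\ge1$, $0\le k\le n$ and $m\ge2$. Variables range over the additive group
$$\mathbb V=\mathbb R^{n-k}\times\mathbb Z^k=D_1\times\dots\times D_n,\qquad D_j\in\{\mathbb R,\mathbb Z\}.$$
Vector and matrix inequalities are entrywise. We write $e_j$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $[m]=\{1,\dots,m\}$. For $X,Y\subseteq\mathbb R$, the notation $X\simeq Y$ means that $Y=X+\gamma$ for some $\gamma\in\mathbb R$.

**Definition 3.1 (MILP instance).** An *instance* is a triple $M=(A,b,c)$ in $\mathcal M_m=\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$. It asks to minimize $c^\top x$ over $F(M)=\{x\in\mathbb V: Ax\le b\}$. We call $A$ and $M$ *single-column* if $A=ue_j^\top$ for some $j\in[n]$ and $u\in\mathbb R^m$, possibly zero.

### 3.2 Equivalence and augmentation rules

**Definition 3.2 (Equivalence).** A *witness* from $M=(A,b,c)$ to $M'=(A',b',c')$ consists of an affine bijection $\varphi$ of $\mathbb R^n$ and a real number $\gamma$ with
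$$\varphi(F(M))=F(M'),\qquad c'^\top\varphi(x)=c^\top x+\gamma\quad(x\in F(M)).$$
The instances are *equivalent* when a witness exists.

In particular, the sets of objective values of equivalent instances satisfy
$$c^\top F(M)\simeq c'^\top F(M').\tag{1}$$

**Definition 3.3 (Augmentation rules).** A *rule* is any map $\Phi:\mathcal M_m\to\mathcal M_{m'}$. It is *affine* if it is an affine map between these vector spaces. It is *valid on* $M$ if $M$ and $\Phi(M)$ are equivalent, and *valid* if this holds for all $M$.

## 4 Method

### 4.1 Valid augmentation rules

For $T\in\mathrm{GL}_n(\mathbb R)$ and $q\in\mathbb R^n$, the *substitution* $x=Ty+q$ is the rule
$$\mathsf S(T,q):(A,b,c)\mapsto(AT,\ b-Aq,\ T^\top c).$$
For $\Lambda\in\mathbb R^{m'\times m}$ and any map $g:\mathbb R^m\to\mathbb R^{m'}$, set
$$\mathsf R(\Lambda,g):(A,b,c)\mapsto(\Lambda A,\ g(b),\ c).$$
The latter rule is a *re-description* if it never changes the feasible set.

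Call a matrix $T$ *type-preserving* if
$$T=\begin{pmatrix}T_{\rm CC}&T_{\rm CI}\\0&T_{\rm II}\end{pmatrix},\qquad T_{\rm CC}\in\mathrm{GL}_{n-k}(\mathbb R),\quad T_{\rm II}\in\mathrm{GL}_k(\mathbb Z),$$
where $T_{\rm CI}$ is an arbitrary real block. Call $(\Lambda,s)\in\mathbb R^{m'\times m}\times\mathbb R^{m'}$ *admissible* if $\Lambda\ge0$, $s\ge0$, and every $p\in[m]$ has a *copy row*. This is an index $i$ such that $s_i=0$ and row $i$ of $\Lambda$ is a positive multiple of $e_p^\top$.

**Theorem 4.1 (Substitutions).** *The valid substitutions $\mathsf S(T,q)$ are exactly those with $T$ type-preserving and $q\in\mathbb V$.*

**Theorem 4.2 (Re-descriptions).** *The rule $\mathsf R(\Lambda,g)$ is a re-description exactly when $(\Lambda,\,g(b)-\Lambda b)$ is admissible for every $b\in\mathbb R^m$.*

**Theorem 4.3 (Completeness).** *For an affine rule $\Phi:\mathcal M_m\to\mathcal M_{m'}$, the following are equivalent.*

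*(i) $\Phi$ is valid.*

*(ii) $\Phi$ is valid on every single-column instance.*

*(iii) There are a type-preserving $T$, a point $q\in\mathbb V$ and an admissible pair $(\Lambda,s)$ with $\Phi=\mathsf R(\Lambda,\,b\mapsto\Lambda b+s)\circ\mathsf S(T,q)$. Explicitly,*
$$\Phi(A,b,c)=\bigl(\Lambda AT,\ \Lambda(b-Aq)+s,\ T^\top c\bigr).\tag{2}$$

The numbering matches that of Bouaneni et al. (2026), whose Theorem 4.3 is the equivalence of (i) and (iii). Appendix A contains the full proofs.

### 4.2 Reduction to one variable

When $A=0$, the new constraint matrix vanishes and the new right-hand side has the form $\Lambda b+s$. Preservation of feasibility then says that $\Lambda b+s\ge0$ exactly when $b\ge0$. This condition is admissibility. The new objective has the form $T^\top c$, and (1) on unconstrained instances forces $T\mathbb V=\mathbb V$.

The remaining terms are linear in $A$, so it suffices to find them for $A=ue_j^\top$. This is a problem about the single variable $x_j$. Choose constraints that fix its value, and multiply them by $t\neq0$. The new system must also have exactly one solution. Its allowance $s$ is effectively divided by $|t|$, and a singleton cannot shrink without becoming empty. Letting $t\to+\infty$ and $t\to-\infty$ turns all the new inequalities into one exact vector equation, from which we read off $q_j$.

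### 4.3 Comparison with the original proof

Table 1 lists the arguments that are replaced. The main saving is in its last three rows: once the exact equation is available, there are no envelopes to extend and no rounding errors to estimate.

**Table 1: Corresponding steps of the two proofs.** Lemma numbers in the middle column refer to the original paper.

| Step | Bouaneni et al. (2026) | This paper |
|---|---|---|
| Form of $T$ | Measure argument over $\mathrm{GL}_k(\mathbb Z)$ | Subgroups that are translates are equal |
| Copy rows | Farkas' lemma (Lemma A.4), and again via hyperplane instances (Lemma A.8) | One perturbation, used for both theorems |
| New constraint matrix | Convex hulls of mixed-integer half-spaces (Lemma A.6) | Free coordinates, then Lemma A.3 |
| Equation tests | Concave and convex envelopes, extended by midpoints and continuity (Lemma A.7) | Nested singletons |
| Constancy of the shift | Polynomial divisibility (Lemma A.8) | A basis and its sum |
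| Scale | Growing intervals with error bounds (Lemma A.9) | A half-line and $[0,1]$ |

## 5 Conclusion

The classification of valid affine rules reduces to three elementary questions: which matrices preserve $\mathbb V$, which systems describe the nonnegative orthant, and which rules work for one variable. The reduction also shows that an invalid affine rule always fails on an instance that constrains at most one variable.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## References

O. Bouaneni, M. Le Bail, C. Elliker, M. Jenny and S. Vanier. Reformulation-contrastive learning for mixed integer programs. arXiv:2610.00730, 2026.

M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.* 351:1257–1275, 1999.

R. DeMarr. Nonnegative matrices with nonnegative inverses. *Proc. Amer. Math. Soc.* 35:307–308, 1972.

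Lin et al. CAMBranch: Contrastive learning with augmented MILPs for branching. *ICLR*, 2024. arXiv:2402.03647.

Lu et al. Dynamic stratified contrastive learning with upstream augmentation for MILP branching. arXiv:2511.21107, 2025.

T. X. Nguyen, C. M. Nguyen, S. T. Nguyen, H. T. Nguyen, T. V. Kieu and K. V. To. ReformMatch: Finding affine mappings and verifying equivalence of LP and MILP formulations. arXiv:2612.24844, 2026.

C. Qian and C. Morris. Principled data augmentation for learning to solve quadratic programming problems. *NeurIPS*, 2025. arXiv:2506.01728.

H. Robbins, C. Lawless, M. Udell and E. Vitercik. FLARE: Verifying MILP reformulations with LLM-based theorem proving. arXiv:2608.25220, 2026.

## A Omitted proofs

### A.1 Preliminaries

**Lemma A.1 (Type-preserving matrices).** *If $T$ is type-preserving, then $T\mathbb V=\mathbb V$. Conversely, if $T\in\mathbb R^{n\times n}$ satisfies $c^\top\mathbb V\simeq c^\top T\mathbb V$ for all $c\in\mathbb R^n$, then $T$ is type-preserving.*

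*Proof.* A type-preserving matrix maps $\mathbb V$ into $\mathbb V$ and has a type-preserving inverse. This gives the first claim.

For the converse, $c^\top\mathbb V$ and $c^\top T\mathbb V$ are subgroups of $\mathbb R$ and translates of each other, so they are equal. Hence $c^\top T=0$ forces $c=0$, and $T$ is invertible. For $j>n-k$, the choices $c^\top=e_j^\top$ and $c^\top=e_j^\top T^{-1}$ show that row $j$ of $T$ and row $j$ of $T^{-1}$ are integer-valued on $\mathbb V$. Such a row has zeros in the continuous positions and integers elsewhere. Thus $T$ and $T^{-1}$ are block upper triangular with integer lower-right blocks. Their corresponding diagonal blocks are mutually inverse, so $T$ is type-preserving. ∎

**Lemma A.2 (Descriptions of the orthant).** *A pair $(\Lambda,s)$ is admissible if and only if*
$$\Lambda z+s\ge0\iff z\ge0\qquad\text{for all }z\in\mathbb R^m.\tag{3}$$
*In that case $\Lambda$ is injective.*

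*Proof.* For an admissible pair, nonnegativity gives "$\Leftarrow$" in (3). The copy rows give "$\Rightarrow$" and injectivity.

Assume (3). Taking $z=0$ gives $s\ge0$, and taking $z=te_p$ with $t\to\infty$ gives $\Lambda\ge0$. Now fix $p$ and put $z=\mathbf 1-e_p$, so that $\Lambda z+s\ge0$. Choose $\varepsilon>0$ so small that the positive entries of this vector stay positive in $\Lambda(z-\varepsilon e_p)+s$. By (3), the latter vector has a negative entry, say in row $i$. Therefore
$$(\Lambda z+s)_i=s_i+\sum_{r\ne p}\Lambda_{ir}=0\qquad\text{and}\qquad\Lambda_{ip}>0.$$
All summands are nonnegative, so $i$ is a copy row of $p$. ∎

**Lemma A.3 (One variable).** *Let $D\in\{\mathbb R,\mathbb Z\}$, let $(\Lambda,s)$ be admissible, and let $B,H\in\mathbb R^{m'\times m}$. Suppose that the sets*
$$X(u,b)=\{\xi\in D:\xi u\le b\},\qquad Y(u,b)=\{\eta\in D:(\eta B+H)u\le\Lambda b+s\}$$
*satisfy $X(u,b)\simeq Y(u,b)$ for all $u,b\in\mathbb R^m$. Then $B=\Lambda$ and $H=q\Lambda$ for some $q\in D$.*

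*Proof.* Let $U=\{u\in\mathbb R^m:u_1>0>u_2\}$. Here we use $m\ge2$.

**An exact equation.** We claim that for all $u\in U$ and $\xi\in D$,
$$(\eta B+H)u=\xi\Lambda u\quad\text{for some }\eta\in D.\tag{4}$$
Consider the affine function $f(\eta)=(\eta B+H-\xi\Lambda)u$. For $t\ne0$, the vector $tu$ has entries of both signs, so $X(tu,t\xi u)=\{\xi\}$. Hence
$$Y(tu,t\xi u)=\{\eta\in D:tf(\eta)\le s\}$$
is a singleton $\{\eta_t\}$. For $t\ge1$ we have $f(\eta_t)\le s/t\le s$, so $\eta_t=\eta_1$. Letting $t\to\infty$ gives $f(\eta_1)\le0$. The same argument for $-f$ gives $f(\eta_{-1})\ge0$. The point $2\eta_1-\eta_{-1}$ lies in $D$, and
$$f(2\eta_1-\eta_{-1})=2f(\eta_1)-f(\eta_{-1})\le0\le s.$$
By uniqueness this point is $\eta_1$. So $\eta_{-1}=\eta_1$ and $f(\eta_1)=0$, which proves (4).

**Proportionality.** Let $u\in U$, so that $\Lambda u\ne0$. Subtracting the equations (4) for $\xi=1$ and $\xi=0$ shows that $Bu$ is a multiple of $\Lambda u$. The equation for $\xi=0$ then shows the same for $Hu$.

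The set $U$ is nonempty, open and closed under addition. It therefore contains a basis $u^1,\dots,u^m$ and its sum $w$. Write $Bu^p=\beta_p\Lambda u^p$ and $Bw=\beta\Lambda w$. The vectors $\Lambda u^p$ are independent, so every $\beta_p$ equals $\beta$. Thus $B=\beta\Lambda$, and likewise $H=q\Lambda$ for some $q\in\mathbb R$.

**The two constants.** Put $\psi(\eta)=\beta\eta+q$. By (4), $\psi$ takes the values $0$ and $1$ on $D$. So $\beta\neq0$, and $\psi^{-1}(0)$ and $\psi^{-1}(1)$ lie in $D$. Applying (3) to $z=b-\psi(\eta)u$ gives
$$Y(u,b)=\{\eta\in D:\psi(\eta)u\le b\}.$$
For $(u,b)=(e_1,0)$, the set $X$ is bounded above. Hence so is $Y=\{\eta\in D:\psi(\eta)\le0\}$, which forces $\beta>0$. For $(u,b)=(e_1-e_2,\,e_1)$, the two sets are
$$D\cap[0,1]\qquad\text{and}\qquad D\cap[\psi^{-1}(0),\psi^{-1}(1)].$$
All four endpoints lie in $D$, so the diameters are $1$ and $1/\beta$. Therefore $\beta=1$ and $q=-\psi^{-1}(0)\in D$. ∎

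### A.2 Proof of Theorem 4.1

**Sufficiency.** By Lemma A.1, the affine bijection $\varphi(x)=T^{-1}(x-q)$ maps $\mathbb V$ onto itself. The inequality $AT\varphi(x)\le b-Aq$ is equivalent to $Ax\le b$, and $(T^\top c)^\top\varphi(x)=c^\top x-c^\top q$. So $(\varphi,-c^\top q)$ is a witness.

**Necessity.** Apply (1) to the instances $(0,0,c)$. Lemma A.1 shows that $T$ is type-preserving. Next take the constraints $x_j\le0$ and $-x_j\le0$, padded with zero rows. They are feasible, so their image is too, and some $y\in\mathbb V$ satisfies $(Ty)_j+q_j=0$. Since $Ty\in\mathbb V$, we get $q_j\in D_j$ for every $j$. ∎

### A.3 Proof of Theorem 4.2

Fix $b$, and put $s=g(b)-\Lambda b$ and $z=b-Ax$. The old constraints read $z\ge0$, and the new ones read $\Lambda z+s\ge0$. As $A$ and $x\in\mathbb V$ vary, $z$ takes every value in $\mathbb R^m$, already for $x=e_1$. So the feasible sets agree for all $A$ exactly when (3) holds. Now apply Lemma A.2 for each $b$. ∎

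### A.4 Proof of Theorem 4.3

**Sufficiency.** Assume (iii). The substitution is valid by Theorem 4.1. By Theorem 4.2, the rule that follows it changes neither the feasible set nor the objective. This gives (i), which implies (ii).

**Necessity.** Assume (ii). Write $\Phi(A,b,c)=(A',b',c')$, and let $F$ and $F'$ be the old and new feasible sets. Every instance tested below is single-column.

**Step 1: the pair $(\Lambda,s)$.** Let $A=0$ and $b\ge0$, with $c$ arbitrary. Then $F=\mathbb V$, so a witness map $\varphi(x)=Sx+r$ satisfies $A'(Sx+r)\le b'$ on $\mathbb Z^n$. A linear form bounded above on $\mathbb Z^n$ is zero, so $A'S=0$. As $S$ is invertible, $A'=0$, and then $b'\ge0$.

The affine map $(b,c)\mapsto A'(0,b,c)$ thus vanishes on a set with nonempty interior, and hence everywhere. The affine map $c\mapsto b'(0,0,c)$ is nonnegative on $\mathbb R^n$, and hence constant. Consequently $A'$ is a linear function of $A$ alone, and
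$$b'=\Lambda b+s-h(A)$$
for a matrix $\Lambda$, a vector $s$ and a linear map $h$. In particular, $F'$ does not depend on $c$.

Now let $A=0$ with $b$ arbitrary. The old instance is feasible exactly when $b\ge0$, and the new one exactly when $\Lambda b+s\ge0$. By Lemma A.2, $(\Lambda,s)$ is admissible.

**Step 2: the matrix $T$.** Let $c=0$, and let $(A,b)$ be one of
$$(0,0),\qquad(0,e_p),\qquad(-e_pe_j^\top,0)\qquad(p\in[m],\ j\in[n]).$$
Then $F$ contains $0,e_1,\dots,e_n$. For a witness map $\varphi(x)=Sx+r$, the function $c'^\top\varphi$ is constant on these points. So $c'^\top S=0$, and $c'=0$. The listed pairs affinely span the space of all $(A,b)$, so $c'(A,b,0)$ vanishes identically. Therefore $c'=T^\top c$ for a fixed matrix $T$.

For single-column $A$ and any $b$, relation (1) now reads
$$c^\top F\simeq c^\top TF'\qquad\text{for all }c\in\mathbb R^n,\tag{5}$$
where neither $F$ nor $F'$ depends on $c$. At $(A,b)=(0,0)$ we have $F=F'=\mathbb V$. By Lemma A.1, $T$ is type-preserving and $T\mathbb V=\mathbb V$.

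**Step 3: one column at a time.** Define the linear map $L(A)=A'T^{-1}$. Then
$$TF'=\{x\in\mathbb V:L(A)x+h(A)\le\Lambda b+s\}.\tag{6}$$
Fix $j$, and take $A=ue_j^\top$ and $b=0$. Each row of $L(A)$, viewed as a linear form, is bounded above on $TF'$ by (6). Taking that row as $c^\top$ in (5) shows that it is bounded above on $F$. Since $F\supseteq\mathbb Ze_l$ for $l\ne j$, the row vanishes outside position $j$. By linearity, there are matrices $B,H\in\mathbb R^{m'\times m}$, depending on $j$, such that
$$L(ue_j^\top)=Bue_j^\top,\qquad h(ue_j^\top)=Hu\qquad(u\in\mathbb R^m).$$

For $A=ue_j^\top$ and arbitrary $b$, the sets $e_j^\top F$ and $e_j^\top TF'$ are now exactly the sets $X(u,b)$ and $Y(u,b)$ of Lemma A.3, with $D=D_j$. They are translates by (5). Hence $B=\Lambda$ and $H=q_j\Lambda$ for some $q_j\in D_j$.

Put $q=(q_1,\dots,q_n)^\top\in\mathbb V$. Summing over the columns of an arbitrary matrix $A=\sum_j(Ae_j)e_j^\top$ gives $L(A)=\Lambda A$ and $h(A)=\Lambda Aq$. Thus
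$$A'=\Lambda AT,\qquad b'=\Lambda(b-Aq)+s,\qquad c'=T^\top c,$$
which is (2). ∎
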